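\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rb}{\bar r}
\newcommand{\re}{r_\varepsilon}
\newcommand{\Fuse}{\textsc{Fuse}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{example}{\textsc{Example}}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Convergence Rates for Tuning-Free Sampling}
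\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sharrock and Nemeth introduced \Fuse{}, a step size schedule for discretized Wasserstein gradient flows. Their main result is that it matches the best constant step size up to logarithmic factors. We give a short proof, which treats together the forward-flow and forward Euler schemes, exact and stochastic gradients, and weighted and uniform averages. The nonsmooth rates follow from one summation by parts and one integral over the radius of the trajectory. The smooth rates need one further comparison, with a geodesic midpoint. The proof also repairs a mismatch between consecutive step sizes in the original forward-flow analysis. All constants are explicit, and an example shows that the forward-flow constants cannot be absolute for every horizon.
\end{abstract}

\maketitle

\section{Introduction}

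Sampling from a density $\pi\propto e^{-U}$ on $\mathbb{R}^d$ is one instance of the problem of finding
\[
 \pi\in\argmin_{\mu\in\Pt}\F(\mu),
\]
namely the instance $\F=\mathrm{KL}(\cdot\|\pi)$. Algorithms for this problem often discretize the Wasserstein gradient flow of $\F$, and so need a step size.

Take the unadjusted Langevin algorithm (ULA). It alternates a gradient step on $U$, which moves the law $\mu_t$ to $\mu_{t+1/2}$, with the addition of Gaussian noise, which produces $\mu_{t+1}$. For convex $U$ and a constant step size $\eta$, the average of the first $T$ laws satisfies
\begin{equation}\label{eq:benchmark}
 \mathrm{KL}(\bar\mu_T\|\pi)\le\frac1T\Big[\frac{d_1^2}{2\eta}+\frac{\eta G_T}{2}\Big],
 \qquad d_1=W_2(\mu_{1/2},\pi),\quad G_T=\sum_{t=1}^T\|\nabla U\|_{L^2(\mu_t)}^2 .
\end{equation}
Balancing the two terms gives $d_1\sqrt{G_T}/T$, but calls for quantities that are not known in advance. The \Fuse{} schedule of \citet{SN} replaces $d_1$ by $\rb_t$, the largest distance reached so far from $\mu_{1/2}$, floored at a small number $\re$. It replaces $G_T$ by the running sum $G_t$. The main result of that paper is that this loses only a factor of order $1+\log(D/\re)$, provided the iterates stay within distance $D=\mathcal O(d_1)$ of their starting point. Our purpose is to prove this result more simply.

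\subsection{Contributions}
Theorems \ref{thm:main} and \ref{thm:smooth} give the convergence rates for \Fuse{} in \citet[Sections 4.2--4.3 and Appendix A]{SN}, in their data-dependent form. The proof differs from the original as follows.

\begin{itemize}
\item \emph{One integral produces every factor $\log(\rb_{T+1}/\re)$.} Writing $1/r=\int_r^\infty u^{-2}\,\mathrm du$ turns a bound on sums weighted by the radius into a bound on unweighted sums (Lemma \ref{lem:layer}). This replaces the doubling epochs used for the uniform average, and the imported combinatorial lemma used for the weighted average. We never bound $\rb_{t+1}/\rb_t$, so we need no upper bound on the step sizes.

\item \emph{One recursion covers all the algorithms.} Forward Euler is the forward-flow scheme with the entropy switched off. Stochastic gradients add a single term.

\item \emph{A midpoint handles smoothness.} Moving halfway along a geodesic raises $\int\mu\log\mu$ by at most $d\log2$ (Lemma \ref{lem:mid}). This replaces a power series estimate for a log-determinant, and the additional pointwise hypothesis that it requires.

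\item \emph{A gap is closed.} The original forward-flow proof applies a constant step size inequality to the passage $\mu_{t-1/2}\to\mu_t\to\mu_{t+1/2}$. Under \Fuse{}, these two moves use the different step sizes $\eta_{t-1}$ and $\eta_t$. We group the moves so that the step sizes agree.
\end{itemize}

The original rates are stated with unspecified constants. Ours are absolute for forward Euler, and for the weighted forward-flow average once the horizon exceeds a logarithmic threshold. The remaining forward-flow bounds carry an explicit factor $\kappa_T$, which does not increase with $T$. The original proof for the uniform average also has a constant that is not absolute. Appendix \ref{app:example} shows that the statements are false if $\kappa_T$ is deleted.

\subsection{Related Work}

\subsubsection{Parameter-Free Optimization}
Both \Fuse{} and its analysis descend from the Distance over Gradients (DoG) method of \citet{IHC}, which builds on \citet{CH}. From \citet{IHC} we take the weighting by $\rb_t$, the retention of the last term in the telescoping sum, the removal of monotone weights from the noise, and the self-bounding argument in the smooth case. The doubling epochs that we avoid also originate there.

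The closest antecedent of Lemma \ref{lem:layer} is \citet[Lemma 30]{LZ}; see also \citet[Lemma A.1]{DADA}. That result bounds $\max_t\sum_{s\le t}\rb_s/\rb_{t+1}$ from below, by a summation by parts equivalent to our first application of the lemma. Our observation is that the same computation, applied to the optimality gaps, also controls the uniform average.

Our noise bound is a crude form of the empirical Bernstein inequality of \citet{HRMS}. We prove it directly, using a supermartingale of the kind in \citet{Win} and the usual union bound over a geometric grid.

\subsubsection{Sampling as Optimization}
The splitting of ULA into a transport step and a heat step is studied by \citet{Wib} and \citet{DMM}. The one-step estimates in Lemma \ref{lem:step} follow the latter paper. For nonsmooth potentials and variable step sizes, \citet{DMM} and \citet{HHP} stagger the schedule, so that each heat step shares its step size with the \emph{next} gradient step. This is not available for \Fuse{}, whose next step size depends on the outcome of the heat step. The entropy estimate in Lemma \ref{lem:mid} is a standard consequence of the monotonicity of optimal maps, in the spirit of \citet{McC}.

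\subsection{Paper Organization}
Section \ref{sec:prelim} lists the background facts, and Section \ref{sec:opt} defines the algorithms. Section \ref{sec:main} proves the rates, and Section \ref{sec:concl} concludes. The appendices contain the noise bound and the example.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation}
We write $\log_+x=1+\log x$. If $0=c_0\le c_1\le\dots\le c_m$ and $u_1,\dots,u_{m+1}$ are real, summation by parts gives
\begin{equation}\label{eq:abel}
 \sum_{s=1}^m c_s(u_{s+1}-u_s)=\sum_{s=1}^m(c_s-c_{s-1})(u_{m+1}-u_s)\le c_m\max_{s\le m}\,(u_{m+1}-u_s).
\end{equation}

\subsection{The Wasserstein Space}
The facts in the rest of this section can be found in \citet{AGS}. Let $\Pt$ be the space of probability measures with finite second moment, with the quadratic Wasserstein distance $W_2$. An optimal coupling $\gamma$ of $\mu$ and $\nu$ defines a geodesic: $[\mu,\nu]_\lambda$ is the law of $(1-\lambda)x+\lambda y$ under $\gamma$. If $\mu$ has a density, Brenier's theorem says that $\gamma$ is unique, and is induced by a map $\boldsymbol t$ which is the gradient of a convex function.

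\subsection{Geodesic Convexity and Subgradients}
A functional $\E$ is geodesically convex if any $\mu,\nu$ are joined by a geodesic with $\E([\mu,\nu]_\lambda)\le(1-\lambda)\E(\mu)+\lambda\E(\nu)$ for all $\lambda\in[0,1]$. When there is a choice of geodesic, we take one with this property. A field $\zeta\in L^2(\mu)$ is a subgradient at $\mu$ if $\E(\mu)<\infty$ and, for every $\nu$ and every optimal coupling $\gamma$,
\begin{equation}\label{eq:subgrad}
 \E(\mu)-\E(\nu)\le\int\langle\zeta(x),x-y\rangle\,\mathrm d\gamma(x,y).
\end{equation}
By Cauchy--Schwarz, the right side is at most $\|\zeta\|_{L^2(\mu)}W_2(\mu,\nu)$.

\subsection{Entropy and the Heat Flow}
Let $\Hh(\mu)=\int\mu\log\mu$, with value $+\infty$ if $\mu$ has no density. On $\Pt$ this functional never equals $-\infty$, and it is convex along every geodesic. Its gradient flow is $\nu_u=\nu\star\mathcal N(0,2u\mathbf I_d)$, in the following sense \citep[Theorems 11.1.4 and 11.2.8]{AGS}. The function $u\mapsto\Hh(\nu_u)$ is finite and non-increasing on $(0,\infty)$. If $\Hh(\pi)<\infty$, then $u\mapsto W_2^2(\nu_u,\pi)$ is locally absolutely continuous there, and
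\begin{equation}\label{eq:evi}
 \tfrac12\tfrac{\mathrm d}{\mathrm du}W_2^2(\nu_u,\pi)\le\Hh(\pi)-\Hh(\nu_u)\qquad\text{for a.e. }u>0.
\end{equation}
Coupling a point with its noisy copy shows that $W_2(\nu,\nu_u)\le\sqrt{2du}$.

\section{Optimization on the Wasserstein Space}\label{sec:opt}

\subsection{The Objective Function}
Fix $\sigma\in\{0,1\}$ and $\E:\Pt\to(-\infty,\infty]$, and let
\[
 \F=\E+\sigma\Hh .
\]
Terms multiplied by $\sigma$ are omitted when $\sigma=0$. Let $\pi$ be a minimizer of $\F$, with $\F(\pi)<\infty$, and write $\Delta(\mu)=\F(\mu)-\F(\pi)$.

\subsection{Time Discretization}
Start from $\mu_{1/2}\in\Pt$ and $\eta_0,\re>0$. For $t\ge1$, set
\begin{equation}\label{eq:scheme}
 \mu_t=\mu_{t-1/2}\star\mathcal N(0,2\sigma\eta_{t-1}\mathbf I_d),\qquad
 \mu_{t+1/2}=(\id-\eta_t\hat\zeta_t)_\#\mu_t,
\end{equation}
where $\hat\zeta_t$ is a subgradient $\zeta_t$ of $\E$ at $\mu_t$, or an estimate of it. Norms of $\zeta_t$ and $\hat\zeta_t$ are taken in $L^2(\mu_t)$. The \Fuse{} schedule is
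\begin{equation}\label{eq:fuse}
 \eta_t=\frac{\rb_t}{\sqrt{G_t}},\qquad
 \rb_t=\max\Big\{\re,\max_{1\le s\le t}W_2(\mu_{1/2},\mu_{s-1/2})\Big\},\qquad
 G_t=\sum_{s=1}^t\|\hat\zeta_s\|^2 .
\end{equation}
It is defined when $G_1>0$, which we assume. We put $\rb_0=G_0=0$.

For $\sigma=1$, this is the forward-flow scheme of \citet{SN}. For $\sigma=0$, we have $\mu_t=\mu_{t-1/2}$, and this is their forward Euler scheme, with the iterates numbered from $1$ instead of $0$. In that case any internal energy is included in $\E$.

\subsection{Averaged Iterates}
Let $w_t=\rb_{t-\sigma}$. The uniform and weighted averages of \citet{SN} are given by $\bar\mu_1=\tilde\mu_1=\mu_1$ and, for $t\ge2$,
\[
 \bar\mu_t=[\bar\mu_{t-1},\mu_t]_{1/t},\qquad
 \tilde\mu_t=[\tilde\mu_{t-1},\mu_t]_{w_t/(w_1+\dots+w_t)} .
\]
Write $\Delta_t=\Delta(\mu_t)$. If $\E$ is geodesically convex, induction on $t$ gives
\begin{equation}\label{eq:jensen}
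 t\,\Delta(\bar\mu_t)\le\sum_{s\le t}\Delta_s,\qquad
 \Delta(\tilde\mu_t)\sum_{s\le t}w_s\le\sum_{s\le t}w_s\Delta_s,\qquad
 \Delta(\tilde\mu_t)\le\max_{s\le t}\Delta_s .
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
The first assumption is in force throughout. The second concerns only stochastic gradients, and the third is used only in Section \ref{sec:smooth}.

\begin{assumption}\label{ass:convex}
The functional $\E$ is geodesically convex, and $\zeta_t$ is a subgradient of $\E$ at $\mu_t$.
\end{assumption}

\citet{SN} state convexity for $\F$, but their forward-flow proof invokes it for $\E$, as here. For forward Euler the two functionals coincide.

\begin{assumption}\label{ass:noise}
Let $\mathcal B_{t-1}$ be the history before $\hat\zeta_t$ is drawn, which determines $\mu_t$ and $\zeta_t$. Then $\mathbb E[\hat\zeta_t(x)\mid\mathcal B_{t-1}]=\zeta_t(x)$, and $\|\hat\zeta_t\|\le g(\mu_t)$ almost surely, for a measurable function $g$.
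\end{assumption}

\begin{assumption}\label{ass:smooth}
The functional $\E$ is $L$-smooth: for all $t\ge1$ and $v\in L^2(\mu_t)$,
\[
 \E\big((\id+v)_\#\mu_t\big)\le\E(\mu_t)+\langle\zeta_t,v\rangle_{L^2(\mu_t)}+\tfrac L2\|v\|^2_{L^2(\mu_t)} .
\]
\end{assumption}

The proofs in \citet[Appendices A.2 and B.2]{SN} use smoothness in the form
\[
 \|\nabla_{W_2}\E(S_\#\mu)\circ S-\nabla_{W_2}\E(\mu)\|_{L^2(\mu)}\le L\|S-\id\|_{L^2(\mu)} .
\]
Under this condition, the derivative of $\lambda\mapsto\E((\id+\lambda v)_\#\mu)$ exceeds its initial value by at most $L\lambda\|v\|^2_{L^2(\mu)}$. Assumption \ref{ass:smooth} is the integral of this statement over $[0,1]$.

\subsection{Nonsmooth Setting}\label{sec:nonsmooth}
Fix a horizon $T\ge1$. Let $\gamma_t$ be an optimal coupling of $\mu_t$ and $\pi$, chosen measurably, and put
\[
 d_t=W_2(\mu_{t-1/2},\pi),\qquad e_t=W_2(\mu_t,\pi),\qquad
 n_t=\int\langle\zeta_t(x)-\hat\zeta_t(x),x-y\rangle\,\mathrm d\gamma_t(x,y).
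\]

\subsubsection{Exact and Stochastic Gradients}
We work with a non-decreasing sequence $Q_t\ge\sqrt{G_t}$ such that
\begin{equation}\label{eq:Q}
 \|\zeta_t\|\le Q_t\qquad\text{and}\qquad\sum_{s\le t}\rb_sn_s\le2\rb_tQ_t\max_{s\le t}e_s\qquad\text{for all }t\le T.
\end{equation}
With exact gradients $n_t=0$, and we take $Q_t=\sqrt{G_t}$. With stochastic gradients we take the sequence in the next lemma, which is proved in Appendix \ref{app:noise}. Everything after it is pathwise.

\begin{lemma}\label{lem:noise}
Let Assumption \ref{ass:noise} hold, and let $\delta\in(0,1)$ and $G>0$. Put
\[
 \theta_{t,\delta}=\log\frac{60\log(6t)}{\delta},\qquad
 Q_t=5\sqrt{\theta_{t,\delta}G_t+\theta_{t,\delta}^2G^2}.
\]
Outside an event of probability at most $\delta$, \eqref{eq:Q} holds whenever $\bar g_T:=\max_{t\le T}g(\mu_t)\le G$.
\end{lemma}

\subsubsection{The Weighted Sum of the Gaps}

\begin{lemma}\label{lem:step}
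For every $t\ge1$,
\begin{align}
 \E(\mu_t)-\E(\pi)&\le\frac{e_t^2-d_{t+1}^2}{2\eta_t}+\frac{\eta_t}2\|\hat\zeta_t\|^2+n_t,\label{eq:transport}\\
 \sigma[\Hh(\mu_t)-\Hh(\pi)]&\le\frac{d_t^2-e_t^2}{2\eta_{t-1}}.\label{eq:heat}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:transport}, expand the square in $d_{t+1}^2\le\int\|x-\eta_t\hat\zeta_t(x)-y\|^2\,\mathrm d\gamma_t$ and apply \eqref{eq:subgrad}. Both sides of \eqref{eq:heat} vanish if $\sigma=0$. If $\sigma=1$, integrate \eqref{eq:evi} over $(0,\eta_{t-1}]$ with $\nu=\mu_{t-1/2}$, using $\Hh(\nu_u)\ge\Hh(\mu_t)$.
\end{proof}

For a constant step size, the sum of \eqref{eq:transport} and \eqref{eq:heat} telescopes and gives \eqref{eq:benchmark}. For \Fuse{} the denominators differ, so we pair each transport step with the heat step \emph{after} it. Define
\[
 a_t=d_1+2\rb_{t+1},\qquad
 \kappa_t=1+\sigma\sqrt{\frac{2d}{\min\{\eta_0G_t,\ \re\sqrt{G_t}\}}} .
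\]

\begin{proposition}\label{prop:sum}
If \eqref{eq:Q} holds, then for every $t\le T$,
\begin{align}
 \sum_{s\le t}w_s\Delta_s&\le9\,\rb_{t+1}a_tQ_t,\label{eq:sum}\\
 \Delta_s&\le\kappa_ta_sQ_t\qquad(1\le s\le t).\label{eq:single}
\end{align}
\end{proposition}

\begin{proof}
Write $\rho=\rb_{t+1}$ and $m=t-\sigma$. Since $W_2(\mu_s,\mu_{s+1/2})\le\eta_s\|\hat\zeta_s\|\le\rb_s$, the measures $\mu_1,\dots,\mu_t$ lie within $2\rho$ of $\mu_{1/2}$. If $\sigma=0$, so does $\mu_{t+1}=\mu_{t+1/2}$. Hence
\begin{equation}\label{eq:ball}
 e_s\le a_t\qquad\text{and}\qquad W_2(\mu_s,\mu_{m+1})\le4\rho\qquad\text{for }1\le s\le m+1 .
\end{equation}
Add \eqref{eq:transport} at time $s$ to \eqref{eq:heat} at time $s+1$, and multiply by $\rb_s$. Since $\|\hat\zeta_s\|^2=G_s-G_{s-1}\le2\sqrt{G_s}(\sqrt{G_s}-\sqrt{G_{s-1}})$, we get
\[
 \rb_s\Delta_{s+\sigma}\le\tfrac12\sqrt{G_s}\,(e_s^2-e_{s+1}^2)
 +\sigma\rb_s[\E(\mu_{s+1})-\E(\mu_s)]
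 +\rb_s^2\big(\sqrt{G_s}-\sqrt{G_{s-1}}\big)+\rb_sn_s .
\]
Sum over $1\le s\le m$. The left side becomes that of \eqref{eq:sum}, which is zero if $m=0$. On the right, apply \eqref{eq:abel} to the first two terms. By \eqref{eq:ball} and \eqref{eq:subgrad}, the differences that appear satisfy
\[
 e_s^2-e_{m+1}^2\le8\rho a_t,\qquad
 \sigma[\E(\mu_{m+1})-\E(\mu_s)]\le4\rho\|\zeta_t\|,
\]
where we used that $m+1=t$ when $\sigma=1$. The third term telescopes once $\rb_s$ is replaced by $\rho$, and the fourth is bounded by \eqref{eq:Q}. The total is at most $(4\rho a_t+4\rho^2+\rho^2+2\rho a_t)Q_t$. Since $2\rho\le a_t$, this proves \eqref{eq:sum}.

For \eqref{eq:single}, first note that $\E(\mu_s)-\E(\pi)\le\|\zeta_s\|e_s\le a_sQ_t$. If $\sigma=1$, we also have $d_s\le a_s$, $d_s-e_s\le\sqrt{2d\eta_{s-1}}$ and $\eta_{s-1}\ge\min\{\eta_0,\re/\sqrt{G_t}\}$. So \eqref{eq:heat} gives
\[
 \Hh(\mu_s)-\Hh(\pi)\le\frac{d_s(d_s-e_s)}{\eta_{s-1}}\le a_s\sqrt{\frac{2d}{\eta_{s-1}}}\le(\kappa_t-1)a_s\sqrt{G_t}.\qedhere
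\]
\end{proof}

\subsubsection{Removing the Weights}

\begin{lemma}\label{lem:layer}
Let $0<\rho_1\le\dots\le\rho_T$ and $A,B\ge0$. If real numbers $x_1,\dots,x_T$ satisfy $\sum_{s\le t}x_s\le A\rho_t+B\rho_t^2$ for all $t\le T$, then
\[
 \sum_{t\le T}\frac{x_t}{\rho_t}\le A\log_+\frac{\rho_T}{\rho_1}+2B\rho_T .
\]
\end{lemma}

\begin{proof}
Each set $\{t:\rho_t\le u\}$ is an initial segment. Therefore
\[
 \sum_{t\le T}\frac{x_t}{\rho_t}
 =\int_{\rho_1}^\infty\Big(\sum_{t:\,\rho_t\le u}x_t\Big)\frac{\mathrm du}{u^2}
 \le\int_{\rho_1}^{\rho_T}\Big(\frac Au+B\Big)\mathrm du+\frac{A\rho_T+B\rho_T^2}{\rho_T}.\qedhere
\]
\end{proof}

\subsubsection{Convergence Rates}
Put
\[
 \Lambda=\log_+\frac{\rb_{T+1}}{\re},\qquad K=d_1\Lambda+4\rb_{T+1},\qquad
 N_t=\sum_{s\le t}\frac{\rb_s}{\rb_{t+1}},\qquad\tau\in\argmax_{t\le T}N_t .
\]

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:convex} hold. With exact gradients, the following bounds hold with $Q_t=\sqrt{G_t}$. Under Assumption \ref{ass:noise}, they hold with $Q_t$ as in Lemma \ref{lem:noise}, with probability at least $1-\delta-\mathbb P(\bar g_T>G)$.
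\begin{enumerate}
\item[(a)] \emph{Weighted average.} We have $1+N_\tau\ge T/\Lambda$, and for all $t\le T$,
\[
 \Delta(\tilde\mu_t)\le\frac{(d_1+2\rb_{t+1})\,Q_t}{1+N_t}\times
 \begin{cases}27&\text{if }N_t\ge2,\\ 3\kappa_t&\text{if }N_t<2.\end{cases}
\]
\item[(b)] \emph{Uniform average.} We have
\[
 \Delta(\bar\mu_T)\le\frac1T\sum_{t\le T}\Delta_t\le\frac{11\,\kappa_TKQ_T}{T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume \eqref{eq:Q}. We apply Lemma \ref{lem:layer} twice, each time with $\rho_t=\rb_{t+1}\ge\re$.

(a) Take $x_t=\rb_t$, $A=N_\tau$ and $B=0$. Together with $z\ge1+\log z$ and $\rb_1=\re$, this gives
\[
 N_\tau\Lambda\ge\sum_{t\le T}\frac{\rb_t}{\rb_{t+1}}\ge T-\log\frac{\rb_{T+1}}{\re}\ge T-\Lambda .
\]
If $N_t\ge2$, then $\sum_{s\le t}w_s\ge\rb_{t+1}(N_t-1)\ge\rb_{t+1}(1+N_t)/3$, and the bound follows from \eqref{eq:jensen} and \eqref{eq:sum}. If $N_t<2$, it follows from \eqref{eq:jensen} and \eqref{eq:single}.

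(b) The numbers $\rb_{s+1}-w_s$ are non-negative, and their sum over $s\le t$ telescopes to at most $2\rb_{t+1}$. So \eqref{eq:sum} and \eqref{eq:single} give
\[
 \sum_{s\le t}\rb_{s+1}\Delta_s\le11\,\kappa_TQ_T\,\rb_{t+1}(d_1+2\rb_{t+1})\qquad\text{for all }t\le T.
\]
Now take $x_t=\rb_{t+1}\Delta_t$ in Lemma \ref{lem:layer}, and use \eqref{eq:jensen}.
\end{proof}

\begin{corollary}\label{cor:main}
Let $D\ge d_1$. Let $G_D$ be the supremum of $g$ over the ball of radius $D$ about $\mu_{1/2}$, where for exact gradients $g(\mu)$ is the norm of the subgradient at $\mu$. Suppose that $\rb_{T+1}\le D$ and that $\mu_1,\dots,\mu_T$ lie in this ball. With exact gradients, both $\Delta(\tilde\mu_\tau)$ and $\Delta(\bar\mu_T)$ are
\[
 \mathcal O\Big(\frac{DG_D}{\sqrt T}\log_+\frac D{\re}\Big).
\]
With stochastic gradients the same holds outside an event of probability at most $\delta$, with an extra factor $\theta_{\tau,\delta}$ or $\theta_{T,\delta}$ respectively. The implied constant is at most an absolute multiple of $\kappa_1$. For $\tilde\mu_\tau$ it is absolute whenever $T\ge3\log_+(D/\re)$.
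\end{corollary}

\begin{proof}
In Theorem \ref{thm:main}, substitute $\Lambda\le\log_+(D/\re)$, $K\le5D\Lambda$, $G_t\le TG_D^2$ and $\kappa_t\le\kappa_1$. In the stochastic case, condition on $\mu_{1/2}$ and use Lemma \ref{lem:noise} with $G=G_D$. If $T\ge3\Lambda$, then $N_\tau\ge2$.
\end{proof}

\begin{remark}[The constants]
For forward Euler, $\kappa_t=1$. For the forward-flow scheme,
\[
 \kappa_t\le\kappa_1=1+\sqrt{2d\max\{\eta_1,\eta_1^2/\eta_0\}}\,\big/\re .
\]
\citet{SN} initialize with $\eta_0=\re$. Their proof for the uniform average, on which their smooth rate also rests, assumes $\eta_t\le\eta_{\max}$ and absorbs a factor $2+\sqrt{2d\eta_{\max}}/\re$ into the $\mathcal O(\cdot)$. Thus $\kappa_1$ is bounded in terms of the same three quantities $d$, $\re$ and $\eta_{\max}$. In addition, $\kappa_t\le2$ as soon as $G_t\ge\max\{2d/\eta_0,4d^2/\re^2\}$.
\end{remark}

\begin{remark}[Constrained domains]
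Let $\sigma=0$, and let $\mu_1$ and $\pi$ be supported in a closed convex set. Follow each transport step by the Euclidean projection onto that set. This increases neither of the coupling costs that we used to bound $d_{t+1}$ and $W_2(\mu_t,\mu_{t+1/2})$, so Theorem \ref{thm:main} is unchanged. For $\sigma=1$, projecting after the heat step would put mass on the boundary and make the entropy infinite, so there we work on $\mathbb R^d$.
\end{remark}

\subsection{Smooth Setting}\label{sec:smooth}
As in \citet{SN}, gradients are exact in this setting. It remains only to bound $G_T$ by the gaps.

\begin{lemma}\label{lem:mid}
Under Assumptions \ref{ass:convex} and \ref{ass:smooth}, $\|\zeta_t\|^2\le4L(\Delta_t+\sigma d\log2)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $\nu=(\id-\zeta_t/L)_\#\mu_t$ and $\omega=[\mu_t,\nu]_{1/2}$. Smoothness gives $\E(\nu)\le\E(\mu_t)-\|\zeta_t\|^2/(2L)$. Convexity then gives $\E(\omega)\le\E(\mu_t)-\|\zeta_t\|^2/(4L)$.

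If $\sigma=1$, then $\mu_t$ has a density, so $\omega=\Phi_\#\mu_t$ with $\Phi=(\id+\boldsymbol t)/2$ and $\boldsymbol t$ monotone. Hence $\|\Phi(x)-\Phi(x')\|\ge\|x-x'\|/2$ on the domain of $\boldsymbol t$. The inverse of $\Phi$ is therefore $2$-Lipschitz, and enlarges Lebesgue measure by a factor of at most $2^d$. So the densities satisfy $\omega(\Phi(x))\le2^d\mu_t(x)$ for $\mu_t$-a.e.\ $x$. Taking logarithms and integrating against $\mu_t$ gives $\Hh(\omega)\le\Hh(\mu_t)+d\log2$.

For either value of $\sigma$, we conclude that $0\le\Delta(\omega)\le\Delta_t-\|\zeta_t\|^2/(4L)+\sigma d\log2$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Under Assumptions \ref{ass:convex} and \ref{ass:smooth}, with exact gradients,
\[
 \Delta(\bar\mu_T)\le\frac{L(22\kappa_TK)^2}{T}+44\,\kappa_TK\sqrt{\frac{\sigma Ld}{T}} .
\]
If $\max\{d_1,\rb_{T+1}\}\le D$, then $K$ may be replaced by $5D\log_+(D/\re)$.
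\end{theorem}

\begin{proof}
Let $S=\sum_{t\le T}\Delta_t$ and $C=22\kappa_TK$. Lemma \ref{lem:mid} gives $G_T\le4L(S+\sigma dT)$. By Theorem \ref{thm:main}(b), $S$ is finite and
\[
 S\le C\sqrt{LS}+C\sqrt{\sigma LdT}\le\tfrac12S+\tfrac12LC^2+C\sqrt{\sigma LdT}.
\]
Rearrange, and use $\Delta(\bar\mu_T)\le S/T$.
\end{proof}

For forward Euler, this is the rate $\mathcal O(LD^2\log_+^2(D/\re)/T)$. For the forward-flow scheme, the leading term is $\mathcal O(D\sqrt{Ld/T}\,\log_+(D/\re))$.

\begin{example}[\textsc{Log-Concave Sampling}]
Let $\pi\propto e^{-U}$ with $U$ convex, and take $\sigma=1$ and $\E(\mu)=\int U\,\mathrm d\mu$. Then \eqref{eq:scheme} is ULA, or stochastic gradient Langevin dynamics, and $\Delta=\mathrm{KL}(\cdot\|\pi)$. If $U$ is $G$-Lipschitz and gradients are exact, Corollary \ref{cor:main} applies with $G_D\le G$. If $\nabla U$ is $L$-Lipschitz, Theorem \ref{thm:smooth} applies. Our bounds on $\Delta(\bar\mu_T)$ pass through $T^{-1}\sum_t\Delta_t$, so they also hold for the mixture $T^{-1}\sum_t\mu_t$, by ordinary convexity of the KL divergence.
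\end{example}

\section{Conclusions}\label{sec:concl}

\subsection{Summary}
The rates for \Fuse{} follow from Proposition \ref{prop:sum}, Lemma \ref{lem:layer} and, in the smooth case, Lemma \ref{lem:mid}. Since Lemma \ref{lem:layer} concerns only real numbers, it also removes the doubling epochs from the Euclidean analysis of DoG.

\subsection{Future Work}
Like the original bounds, ours involve the realized radius $\rb_{T+1}$. \citet{SN} also propose a different, tamed schedule to keep this radius bounded. We make no claim about that schedule. Its forward-flow stability argument uses the same constant step size inequality, and deserves a separate look. The finite-particle schedules used in practice are also outside our analysis.

\appendix

\section{Additional Proofs: Stochastic Gradients}\label{app:noise}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $\bar e_t=\max_{s\le t}e_s$. With the convention $0/0=0$, define
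\[
 Y_t=\mathbf 1_{\{g(\mu_t)\le G\}}\frac{\int\langle\hat\zeta_t(x),x-y\rangle\,\mathrm d\gamma_t}{\bar e_t},\qquad
 M_t=\sum_{s\le t}\big(\mathbb E[Y_s\mid\mathcal B_{s-1}]-Y_s\big),\qquad V_t=\sum_{s\le t}Y_s^2 .
\]
By Cauchy--Schwarz, $|Y_t|\le\min\{\|\hat\zeta_t\|,G\}$, so $V_t\le\min\{G_t,tG^2\}$.

For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence, for $|\lambda|\le1/(2G)$,
\[
 \mathbb E\big[e^{\lambda Y_t-\lambda^2Y_t^2}\mid\mathcal B_{t-1}\big]\le1+\lambda\mathbb E[Y_t\mid\mathcal B_{t-1}]\le e^{\lambda\mathbb E[Y_t\mid\mathcal B_{t-1}]} .
\]
So $\exp(-\lambda M_t-\lambda^2V_t)$ is a non-negative supermartingale started at $1$. By Ville's maximal inequality, the probability that it ever reaches a level $c>0$ is at most $1/c$. Take $\lambda=\pm1/(2^kG)$ and $c=2k(k+1)/\delta$, and sum over both signs and all $k\ge1$. Outside an event of probability at most $\delta$,
\[
 |M_t|\le\frac{V_t}{2^kG}+2^kG\log\frac{2k(k+1)}\delta\qquad\text{for all }t,k\ge1 .
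\]

Given $t$, write $\theta=\theta_{t,\delta}>4$ and $q=\sqrt{V_t/\theta+G^2}$. Choose $k\ge1$ with $q<2^kG\le2q$. Then $4^k\le t+4$, so $k\le\log(6t)$, and the logarithm above is at most $2\theta$. Thus $|M_t|\le V_t/q+4\theta q\le5\theta q\le Q_t$.

Now suppose that $\bar g_T\le G$, and let $t\le T$. Jensen's inequality gives $\|\zeta_t\|\le G\le Q_t$. Unbiasedness gives $n_s=\bar e_s(M_s-M_{s-1})$ for $s\le t$. The second part of \eqref{eq:Q} follows from \eqref{eq:abel}, with $c_s=\rb_s\bar e_s$ and $u_s=M_{s-1}$.
\end{proof}

\section{Additional Results: The Constants Cannot Always Be Absolute}\label{app:example}

Run ULA with $d=T=1$, $\eta_0=\re=1$ and $\pi=\mathcal N(0,v^2)$, and let $v\to\infty$. Let $\mu_{1/2}$ be the law of a sample from $\pi$ rounded to the nearest integer. This is the first half-step from some $\mu_0$, because $x\mapsto(1-v^{-2})x$ is invertible.

We have $d_1\le1/2$, $W_2(\mu_{1/2},\mu_1)\le\sqrt2$ and $W_2(\mu_1,\mu_{3/2})\le1$. Thus $e_1\le2$, $d_2\le3$ and $\rb_2\le3$. Since $\nabla U(x)=x/v^2$, it follows that $\sqrt{G_1}\sim1/v$ and $\eta_1\sim v$. Convolution does not increase $W_2$, so
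\[
 e_2\le d_2+\sqrt{v^2+2\eta_1}-v\le4+o(1).
\]
For large $v$, all the iterates up to $\mu_2$ therefore lie within $D=5$ of $\mu_{1/2}$. Also $G_D=\mathcal O(1/v)$ and $L=v^{-2}$. With absolute constants, each of the bounds in Theorem \ref{thm:main}, Corollary \ref{cor:main} and Theorem \ref{thm:smooth} would assert that $\mathrm{KL}(\mu_1\|\pi)=\mathcal O(1/v)$, since $\bar\mu_1=\tilde\mu_1=\mu_1$.

This is false. Reduced modulo $1$, the law $\mu_1$ equals the reduction of $\mathcal N(0,2)$. That law does not depend on $v$, and it is not uniform, because its Fourier coefficients do not vanish. The reduction of $\pi$ tends to the uniform law. So the total variation distance between $\mu_1$ and $\pi$ stays bounded away from zero, and by Pinsker's inequality so does $\mathrm{KL}(\mu_1\|\pi)$. The constant must therefore be at least of order $v$. This is the order of $\kappa_1\sim\sqrt2\,v$.

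\end{document}
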